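# Why Induction Heads Arrive Late and All at Once

Claude

*Autonomous unpublished manuscript*

### A Planted Clique inside Gaussian Match-and-Copy

**Abstract.** Transformers acquire induction heads in a sudden loss drop that follows a long plateau. We show that both features can be forced by the task itself. We study Gaussian Match-and-Copy (GMC) with a scalar target and an unknown query–key correlation. In high dimension and with binary targets, learning GMC is equivalent to recovering a planted dense subgraph, by average-case reductions in both directions. Under the partite planted clique conjecture, no polynomial-time learner beats the trivial predictor from $T^{1-\varepsilon}$ sequences of length $T$, although polylogarithmically many suffice without a time limit. For Gaussian targets of correlation $\kappa$, the exponent $1$ becomes $1/(1+\kappa)$. A second reduction covers contexts much longer than the dimension. We also prove that any predictor that has left the plateau can be completed from a negligible number of further sequences. Finally, we determine when online SGD on a softmax head undergoes its loss drop. For binary targets, this time matches the lower bound up to $T^{o(1)}$.

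## 1 Introduction

Why does a Transformer wait so long before it learns to copy? To complete

> "Dr. Okafor rang at noon. Please call back Dr. ____"

a model can find the earlier "Dr." and repeat the word after it. Trained Transformers do this with a previous-token head (PTH) that feeds an induction head (IH) [12, 20]. The circuit does not improve steadily: the loss sits on a plateau, then falls within a short window.

Gonon, Cordonnier and Boumal [14] reproduce this curve on their GMC benchmark, across depths, architectures and optimization settings. Their theory describes the end of training, and they ask what accounts for the drop. A curve that survives so many changes of learner may have its cause in the task. We establish such a cause for the following version of GMC.

**Definition 1.1 (GMC with a scalar target).** Fix a length $T$, put $m=T-1$, and let $C\in\mathbb R^{(d+1)\times(d+1)}$ satisfy $\|C\|_{\rm op}\le1$. One sequence is drawn as follows.

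1. **Context.** The tokens $e_1,\dots,e_T$ are independent $\mathcal N(0,I_{d+1})$ vectors. Write $x_t$ for the first coordinate of $e_t$.
2. **Hidden match.** The index $y$ is uniform on $\{1,\dots,m\}$.
3. **Query.** $q=Ce_y+(I-CC^\top)^{1/2}\xi$, with independent $\xi\sim\mathcal N(0,I_{d+1})$.
4. **Target.** The *Gaussian readout* is $v=\kappa x_{y+1}+\sqrt{1-\kappa^2}\,\zeta$, with independent $\zeta\sim\mathcal N(0,1)$. The *binary readout* is $v=\operatorname{sign}(x_{y+1})$, and for it we set $\kappa=1$.

Up to scaling, the Gaussian readout is the task of [14] with output dimension one. The binary readout is a variant that copies a label.

The learner knows the readout and the match strength $\lambda=\|C\|_F^2/d$. It does not know $C$ and never sees $y$. Given the matches, it could estimate $C$ by averaging. Given $C$, it could find the matches. The difficulty is to start with neither.

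**Contributions.**

(i) **The plateau is a computational barrier.** With binary targets and $\lambda=1/\operatorname{polylog}T$, polylogarithmically many sequences suffice to solve the task. Yet under the partite planted clique conjecture, every polynomial-time learner needs $T^{1-o(1)}$ sequences to make noticeable progress. This covers all polynomial-size architectures, all efficient optimizers and any polynomial number of epochs (Theorems 3.1 and 4.1).

(ii) **The barrier is that of a planted subgraph.** We give reductions in both directions, including for polynomially weak correlations. A polynomial improvement in the threshold of either problem improves the other (Theorem 4.2).

(iii) **The optimal learning curve is a step.** Leaving the plateau and solving the task cost the same number of sequences, up to an additive $\operatorname{polylog}(T)/\lambda^2$ (Theorem 3.2).

(iv) **Attention learns at the computational limit.** Online SGD on one softmax head drops after $(1+o(1))\,T/(\eta\kappa^2\|C\|_F^2)$ steps of size $\eta$. For the largest step size we allow, this is $T\operatorname{polylog}(T)/\lambda^2$ (Theorem 3.3).

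Together, these results say that a general recipe for shortening this plateau by a polynomial factor, using the same data, would be a new algorithm for planted clique.

## 2 Related Work

**Dynamics of induction-head formation.** Staged and reduced dynamics explain how particular models form the circuit [4, 13, 19, 21]. Musat et al. [18] obtain an emergence time quadratic in the context length for a three-parameter gradient flow. Zucchet et al. [26] derive a nearly linear dependence in a toy attention model. Lavie et al. [16] describe emergence as a Bayesian phase transition. These analyses do not exclude a faster efficient learner.

**Lower bounds for learning attention.** The closest work is that of Vural et al. [23], who study three gradient steps on a token-retrieval task. Their lower bound applies to methods that see noisy attention outputs at initialization, and they leave stronger computational bounds open. Other hardness results concern many heads [10], or statistical query algorithms for many hops [24] and for query encoders [25]. Our task needs one retrieval head and one hop. The view that a plateau can reflect a computational limit, which SGD nearly attains, was developed for parities by Barak et al. [1].

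**Most closely related techniques.** Planted clique reductions in statistics go back to [3, 17], and our assumptions come from Brennan and Bresler [6]. We adapt three known tools:

- rejection kernels [7, 17];
- the planting of diagonal entries by padding [8];
- the passage from Gaussian to Wishart matrices [5], which rests on [9, 15].

Our exhaustive search follows the folklore quasi-polynomial algorithm for planted clique. Our SGD proof uses the drift–martingale method of [2].

**Positioning and novelty.** The new observation is that the hidden matches of *different training sequences* form a planted subgraph. To our knowledge, it gives the first statistical–computational gap for induction heads against all polynomial-time learners, and the first two-way reduction between learning such a head and a standard average-case problem.

## 3 Learning Curves on Gaussian Match-and-Copy

Let $g_t=\kappa x_{t+1}$ for the Gaussian readout and $g_t=\operatorname{sign}(x_{t+1})$ for the binary one. The conditional mean of $v$ given the input and $y$ is then $g_y$, and $\mathbb Eg_y^2=\kappa^2$. The normalized excess risk of a predictor $h(e_1,\dots,e_T,q)$ is
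$$\mathcal E(h)=\mathbb E(h-g_y)^2/\kappa^2 .$$
It equals $1$ for the zero predictor and $0$ at the noise floor.

**Conventions.** Throughout, $T\to\infty$ and $L=\log T$. Dimensions, sample sizes and inverse step sizes are bounded by a fixed power of $T$. We fix a sufficiently large absolute constant $A$ and assume $\|C\|_F\ge L^A$. For the Gaussian readout we assume $1/L\le\kappa\le1-1/L$. Put
$$k_0=\lceil L^A/\lambda^2\rceil .$$
A predictor **leaves the plateau** if $\mathcal E\le1-1/L$, and **solves** GMC if $\mathcal E=o(1)$. A polynomial-time learner may output any predictor that can be evaluated in polynomial time.

**Minimal model.** Our upper bounds use the shifted-key head of [14], whose PTH and value map are frozen at their correct values:
$$h_W=\sum_{t\le m}a_tg_t,\qquad a=\operatorname{softmax}\big((e_t^\top Wq)_{t\le m}\big),\qquad \mathrm{IH}(W)=\mathbb E\,a_y .$$

### 3.1 The plateau is not a shortage of data

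**Theorem 3.1.** Each of the following produces, with probability $1-o(1)$, a head $h_W$ that solves GMC at length $T$:

(a) an algorithm using $2k_0$ sequences of length $T$ and time $T^{k_0+O(1)}$;

(b) a polynomial-time algorithm using $k_0$ sequences of a common length at most $L$, generated with the same $C$.

When $\lambda=1/\operatorname{polylog}T$, the number $k_0$ is polylogarithmic, whatever the dimension. By (b), that many short sequences remove the plateau.

### 3.2 Leaving the plateau is as hard as solving the task

**Theorem 3.2.** There is a polynomial-time algorithm that, given black-box access to any predictor that leaves the plateau and $k_0$ fresh sequences, outputs with probability $1-o(1)$ a matrix $W$ with $\mathcal E(h_W)=o(1)$ and $\mathrm{IH}(W)=1-o(1)$.

Thus, whenever efficient learners need $n\gg k_0$ sequences to leave the plateau, the best efficient learning curve falls to the noise floor within $o(n)$ further sequences.

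### 3.3 SGD follows a plateau–drop–plateau curve

**Theorem 3.3.** Run SGD on $\frac12(v-h_W)^2$ from $W_0=0$, with one fresh sequence per step and constant step size $\eta\le\lambda/(dL^A)$. Set
$$n_\star=\frac{T}{\eta\kappa^2\|C\|_F^2}.$$
For each fixed $\varepsilon>0$, with probability $1-o(1)$, the following hold at all steps $i\le Tn_\star$.

(a) **Coincidence.** $\mathcal E(h_{W_i})=(1-\mathrm{IH}(W_i))^2+o(1)$.

(b) **Plateau.** If $i\le(1-\varepsilon)n_\star$, then $\mathrm{IH}(W_i)=\dfrac{1+o(1)}{T(1-i/n_\star)}$.

(c) **Drop.** The steps with $\varepsilon\le\mathcal E(h_{W_i})\le1-\varepsilon$ lie in a window of length $O_\varepsilon(n_\star/T)$.

(d) **Noise floor.** If $i\ge(1+\varepsilon)n_\star$, then $\mathrm{IH}(W_i)=1-o(1)$.

At the largest permitted step size, $n_\star=TL^A/(\kappa\lambda)^2$. This exceeds the sample size in Theorem 3.1 by a factor of about $T$. The next section explains that factor. The three theorems above are proved in Appendices B and C.

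## 4 A Planted Clique behind the Plateau

### 4.1 Overview and main results

Let $\mathcal G(k,s,\beta)$ be the following random graph. It has $k$ parts of $s$ vertices, with one uniformly chosen *planted* vertex in each part. Vertices in different parts are joined independently, with probability $(1+\beta)/2$ if both are planted and $1/2$ otherwise. At $\beta=1$ the planted vertices form a clique.

A **rotated prior** of strength $\lambda\le1/2$ is the law of $C=0\oplus O_1C_0O_2$, where $O_1,O_2$ are independent Haar orthogonal $d\times d$ matrices. The matrix $C_0$ is either $\sqrt\lambda\,I_d$ or an orthogonal projector of rank $\lambda d$. The first choice gives an isotropic correlation. The second gives an exact match on a hidden subspace.

Set $\nu=1$ for the binary readout and $\nu=1/(1+\kappa)$ for the Gaussian readout.

**Theorem 4.1 (No efficient learner avoids the plateau).** Fix $\varepsilon>0$. In each of the following cases, every polynomial-time learner given at most $T^{\nu-\varepsilon}$ sequences leaves the plateau with probability $o(1)$.

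(a) **Wide tokens.** Assumption 4.3 holds, $d=T^7$, and $C$ follows a rotated prior with $L^{-4}\le\lambda\le L^{-3}$.

(b) **Long contexts.** Assumption 4.4 holds, $d=\lceil T^\delta\rceil$ for a fixed $0<\delta\le1/4$, and $C=0\oplus L^{-3}\operatorname{diag}(\mathbf 1_S)$ for a uniformly random set $S$ of $\lceil d^{1/3}\rceil$ coordinates.

For binary targets, the resulting sample sizes are as follows.

| | Wide tokens | Long contexts |
|---|---|---|
| Sufficient without a time limit | $\operatorname{polylog}T$ | $T^{2\delta}$ |
| Necessary in polynomial time | $T^{1-o(1)}$ | $T^{1-o(1)}$ |
| Sufficient for SGD on one head | $T\operatorname{polylog}T$ | $T^{1+2\delta}$ |

The table also holds for Gaussian targets with $\kappa\to0$. For other admissible $\kappa$, the middle row is at least $T^{1/2-o(1)}$.

The next theorem is unconditional. It shows that a hardness assumption of this kind is needed.

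**Theorem 4.2 (Equivalence).** Take the binary readout and a rotated prior with $\lambda\le L^{-3}$. Let $k\ge4k_0$ and $\lambda d/(kT)^3\to\infty$. Below, all algorithms run in polynomial time and succeed with probability $1-o(1)$.

(a) A learner that leaves the plateau from $\lfloor k/4\rfloor$ sequences yields an algorithm that recovers the planted vertices of $\mathcal G(k,\lfloor m/16\rfloor,\lambda L^3)$.

(b) An algorithm that recovers the planted vertices of $\mathcal G(k,m,\lambda/2)$ yields a learner that solves GMC from $k$ sequences.

For a dense subgraph of size $k$ and bias $\beta$ among $N$ vertices, efficient recovery is conjectured to require $k\beta$ of order at least $\sqrt N$ [11, 22]. With $N\approx kT$ and $\beta\approx\lambda$, this reads $k\approx T/\lambda^2$. Up to logarithms, that is the drop time of SGD in Theorem 3.3. Both theorems are proved in Appendix D.

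### 4.2 The hidden graph in GMC data

Take two training sequences. The inner product of their matched tokens has correlation $\lambda$ with the inner product of their queries. For every other pair of tokens, the correlation is zero.

Now make each sequence a part and each token a vertex. Join two tokens when their inner product has the same sign as that of their queries. The hidden matches form a dense subgraph, and in high dimension the edges are asymptotically independent.

The lower bound reverses this construction. From a graph alone, it builds tokens, queries and targets whose joint law is that of GMC up to vanishing total variation.

### 4.3 Hardness assumptions

We use two cases of [6, Conjecture 2.3], and only with polynomial slack. "Indistinguishable" means that every randomized polynomial-time test has advantage $o(1)$ as $s\to\infty$.

**Assumption 4.3 (Partite planted clique).** For every fixed $\varepsilon>0$ and $k\le s^{1-\varepsilon}$, the graphs $\mathcal G(k,s,1)$ and $\mathcal G(k,s,0)$ are indistinguishable.

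Let $\mathcal B(k,s,d,r)$ be the following bipartite graph. Its left side has $k$ parts of size $s$, each with one uniformly planted vertex. Its right side has $d$ vertices, of which a uniform set of $r$ is planted. Edges between planted vertices are present, and all others are independent fair coins.

**Assumption 4.4 (Partite planted biclique).** Fix $\varepsilon>0$. If $d$ and $s$ are polynomially related, $k\le s^{1-\varepsilon}$ and $r\le d^{1/2-\varepsilon}$, then $\mathcal B(k,s,d,r)$ and $\mathcal B(k,s,d,0)$ are indistinguishable.

## 5 Conclusion

On scalar GMC, the data determine an induction head long before any efficient learner can find it, under the assumptions above. Once a learner makes noticeable progress, the rest is cheap. For binary targets, SGD on one attention head follows this step-shaped curve at essentially the best possible sample size.

Several questions remain open. For Gaussian targets with fixed $\kappa$, our exponents $1/(1+\kappa)$ and $1$ do not match. The reductions need a vanishing match strength, and the rotated priors need a large dimension. We do not treat the vector targets and constant correlations used in the experiments of [14]. Finally, the lower bounds apply to full Transformers, but the matching SGD theorem freezes the PTH.

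## References

[1] B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. NeurIPS, 2022.

[2] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.

[3] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.

[4] A. Bietti et al. Birth of a Transformer: a memory viewpoint. NeurIPS, 2023.

[5] M. Brennan, G. Bresler. Optimal average-case reductions to sparse PCA. COLT, 2019.

[6] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020. arXiv:2005.08099.

[7] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

[8] M. Brennan, G. Bresler, W. Huleihel. Universality of computational lower bounds for submatrix detection. COLT, 2019.

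[9] S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. Random Structures & Algorithms, 2016.

[10] S. Chen, Y. Li. Provably learning a multi-head attention layer. arXiv:2402.04084.

[11] Y. Chen, J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. JMLR, 2016.

[12] N. Elhage et al. A mathematical framework for Transformer circuits. Transformer Circuits Thread, 2021.

[13] C. Gibson, W. Cui, G. Reddy. Distinct mechanisms underlying in-context learning in transformers. arXiv:2604.12151.

[14] A. Gonon, A. Cordonnier, N. Boumal. Gaussian Match-and-Copy: a minimalist benchmark for studying Transformer induction. arXiv:2602.07562.

[15] T. Jiang, D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. Journal of Theoretical Probability, 2015.

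[16] I. Lavie et al. Phase transitions in attention: a Bayesian theory of copy head emergence. arXiv:2606.12058.

[17] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. Annals of Statistics, 2015.

[18] T. Musat et al. On the emergence of induction heads for in-context learning. arXiv:2511.01033.

[19] E. Nichani, A. Damian, J. Lee. How Transformers learn causal structure with gradient descent. ICML, 2024.

[20] C. Olsson et al. In-context learning and induction heads. arXiv:2209.11895.

[21] G. Reddy. The mechanistic basis of data dependence and abrupt learning in an in-context classification task. ICLR, 2024.

[22] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Annals of Statistics, 2022.

[23] N. M. Vural, A. Bietti, M. Soltanolkotabi, D. Wu. Learning to recall with Transformers beyond orthogonal embeddings. arXiv:2603.15923.

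[24] Z. Wang et al. Learning compositional functions with Transformers from easy-to-hard data. COLT, 2025.

[25] A. Wikum, N. Mishra, A. Saberi, T. Wagner. Learning query encoders can be hard even when vector retrieval is geometrically easy. arXiv:2610.02749.

[26] N. Zucchet, F. D'Angelo, A. Lampinen, S. Chan. The emergence of sparse attention. NeurIPS, 2025.

## A Notation and Concentration

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le L^{O(1)}Y$ for large $T$, with an absolute exponent that **does not depend on $A$**. An event is *overwhelming* if it fails with probability $T^{-\omega(1)}$. As is customary for such reductions, algorithms use real arithmetic and can sample standard distributions.

For a fixed matrix $M$, each $e_t^\top Mq$ is a Gaussian quadratic form with variance at most $2\|M\|_F^2$. Its mean is $\operatorname{tr}(MC)$ if $t=y$ and zero otherwise. By the Hanson–Wright inequality, it is overwhelming that
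$$|e_t^\top Mq-\mathbf 1_{t=y}\operatorname{tr}(MC)|\le L^2\|M\|_F\quad\text{for all }t\le m. \tag{1}$$
Since $d+1\ge\|C\|_F^2\ge L^{2A}$, it is also overwhelming that, for all $t$,
$$\|Mq\|\le L^2\|M\|_F,\qquad \|e_t\|^2,\|q\|^2\le2d,\qquad |g_t|,|v|\le L. \tag{2}$$
The variables whose expectations we take have polynomially bounded moments. By Cauchy–Schwarz, the complement of an overwhelming event contributes $T^{-\omega(1)}$ to these expectations. We omit such terms.

## B Proofs of Theorems 3.1 and 3.2

Call $W\ne0$ *retrieving* if $\operatorname{tr}(WC)\ge3L^2\|W\|_F$. Normalize such a matrix to $\|W\|_F=1$. By (1), on a fresh sequence the matched logit exceeds all others by $L^2$, with overwhelming probability. Hence $\mathrm{IH}(W)=1-o(1)$ and $\mathcal E(h_W)=o(1)$. It therefore suffices to find a retrieving matrix.

**Lemma B.1 (Weak guesses suffice).** Consider $k\ge k_0$ i.i.d. pairs, each consisting of a sequence of length at most $T$ and an index $\hat y$ that may depend on it. Suppose $p=\mathbb P(\hat y=y)\ge L^{-13}$. Then, with probability $1-o(1)$, the matrix $W=\sum_{i\le k}e_{i,\hat y_i}q_i^\top$ satisfies $\operatorname{tr}(WC)\ge5L^2\|W\|_F>0$.

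*Proof.* With probability $1-o(1)$, at least $pk/2$ guesses are correct. Applying (1) with $M=C^\top$ gives
$$\operatorname{tr}(WC)\ge\tfrac12pk\|C\|_F^2-kL^2\|C\|_F\ge\tfrac13pk\|C\|_F^2 .$$
Since (1) covers all positions at once,
$$\big\|\mathbb E[e_{\hat y}q^\top]\big\|_F=\sup_{\|M\|_F=1}\mathbb E[e_{\hat y}^\top Mq]\le\|C\|_F+L^2+o(1)\le2\|C\|_F .$$
Independence and (2) now give $\mathbb E\|W\|_F^2\le5kd^2+4k^2\|C\|_F^2$. By Markov's inequality, with probability $1-o(1)$,
$$\frac{\|W\|_F^2}{\operatorname{tr}(WC)^2}\le\frac{9L}{p^2}\Big(\frac5{k\lambda^2}+\frac4{\|C\|_F^2}\Big)\le81L^{27-A}\le\frac1{25L^4}.\qquad\square$$

**Proof of Theorem 3.1.** For (b), guess uniformly at random and apply the lemma.

For (a), form the matrix of Lemma B.1 for each of the $m^{k_0}$ choices of indices in the first $k_0$ sequences. Accept a nonzero candidate $W$ if
$$\max_t e_t^\top Wq\ge4L^2\|W\|_F$$
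on each of the other $k_0$ sequences. By the lemma and (1), the candidate built from the true indices is accepted with probability $1-o(1)$.

A candidate that is not retrieving passes one test only if (1) fails, which has probability at most $T^{-2}$. The probability of accepting any such candidate is therefore at most $T^{k_0}T^{-2k_0}=o(1)$. Output any accepted candidate. $\square$

**Proof of Theorem 3.2.** We turn the predictor $h$ into a guess by testing which values it depends on.

Clip $h$ to $[-L,L]$, which increases its risk by at most $T^{-\omega(1)}$. Expanding the square in $\mathcal E(h)$ gives
$$\mathbb E[hg_y]\ge b:=\kappa^2/(3L).$$

Given a sequence, let $P$ be the even or the odd indices in $\{1,\dots,m\}$, chosen by a fair coin. For $t\in P$, let $u_t$ be the expectation of $hg_t$ when the coordinates $(x_{j+1})_{j\in P}$ are redrawn and the rest of the input is fixed. Under this redrawing, the variables $g_t/\kappa$ are orthonormal. Bessel's inequality gives
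$$\sum_{t\in P}u_t^2\le L^2 .$$

The event $y\in P$ has probability $1/2$ and is independent of the sequence. On this event, $e_y$ is not among the modified tokens, so redrawing preserves the joint law of the input and $y$. Thus $\mathbb E[u_y\mid y\in P]\ge b$. As $u_y\le L$,
$$\mathbb P(y\in P,\ u_y\ge b/2)\ge b/(4L).$$

Polynomially many calls to $h$ estimate every $u_t$ to within $b/8$, with overwhelming probability. List the indices whose estimates are at least $3b/8$. The list contains every $t$ with $u_t\ge b/2$. All its members have $u_t\ge b/4$, so it has at most $16L^2/b^2$ members.

Let $\hat y$ be uniform on the list, or arbitrary if the list is empty. Then
$$\mathbb P(\hat y=y)\ge \frac{b^3}{64L^3}-T^{-\omega(1)}\ge L^{-13}.$$
Lemma B.1 completes the proof. $\square$

## C Proof of Theorem 3.3

We show that $W$ stays small in norm while the single number $\mu=\operatorname{tr}(WC)$ grows. Put
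$$\alpha(\mu)=\frac{e^\mu}{e^\mu+m-1},\qquad f=\alpha(1-\alpha)^2,\qquad c=\eta\kappa^2\|C\|_F^2,\qquad\theta=L^{-A/3}.$$
Note that $cn_\star=T$ and $c=o(1)$.

### C.1 One step

**Lemma C.1.** Suppose $\|W\|_F\le\theta$ and $-1\le\mu\le3L$. Let $\Delta$ be the SGD increment at $W$. Then
$$\mathbb E\operatorname{tr}(\Delta C)=cf\,(1+\tilde O(\theta)),\qquad|\mathbb E\langle\Delta,W\rangle|+\mathbb E\|\Delta\|_F^2\lesssim L^{-A}cf .$$
Moreover, $\mathrm{IH}(W)=\alpha(1+\tilde O(\theta))$ and $\mathcal E(h_W)=(1-\alpha)^2+\tilde O(\theta)$.

*Proof.* In this range, $\alpha\ge1/(3m)$ and $f\ge T^{-5}$, so exceptional events are negligible. By (1), the logits $z_t=e_t^\top Wq$ lie within $L^2\theta$ of $\mu\mathbf 1_{t=y}$. Hence
$$a_y=\alpha(1+\tilde O(\theta)),\qquad1-a_y=(1-\alpha)(1+\tilde O(\theta)). \tag{3}$$

**Separating the match.** Let $b_t=a_t/(1-a_y)$ for $t\ne y$, and use a bar for averages with these weights. Write $\operatorname{Cov}_a$ and $\operatorname{Cov}_b$ for covariances over positions. Differentiating the softmax gives
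$$\Delta=\eta(v-h_W)\operatorname{Cov}_a(g,e)\,q^\top .$$
Splitting off position $y$, we have $g_y-h_W=(1-a_y)(g_y-\bar g)$ and
$$\operatorname{Cov}_a(g,e)=(1-a_y)\big[a_y(g_y-\bar g)(e_y-\bar e)+\operatorname{Cov}_b(g,e)\big]. \tag{4}$$
Fix $M$ with $\|M\|_F=1$ and put $w_t=e_t^\top Mq$. Replacing $v$ by its conditional mean $g_y$ gives
$$\eta^{-1}\mathbb E\langle\Delta,M\rangle=\mathbb E\big[a_y(1-a_y)^2(g_y-\bar g)^2(w_y-\bar w)\big]+\mathbb E\big[(1-a_y)^2(g_y-\bar g)\operatorname{Cov}_b(g,w)\big]. \tag{5}$$

**The distractors.** Condition on $\mathcal F=\sigma(y,q,e_y,e_{y+1})$, with values satisfying (1) and (2) for both $W$ and $M$. Let $J=\{1,\dots,m\}\setminus\{y-1,y,y+1\}$. Consider the sums over $t\in J$ of
$$e^{z_t},\qquad e^{z_t}w_t,\qquad e^{z_t}g_t,\qquad e^{z_t}g_tw_t,\qquad e^{z_t}g_te_t/\sqrt d .$$
The last three have conditional mean zero, because $g_t$ is centered and independent of $e_t$. In each sum, terms whose indices have the same parity are conditionally independent. Each term has $p$-th moment norm $\tilde O(1)$ at $p=L^2$.

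For at most $m$ independent centered Euclidean vectors, the Marcinkiewicz–Zygmund inequality gives $\|\sum X_t\|_p=O(\sqrt{pm})\max_t\|X_t\|_p$. Therefore each of the five sums is within $\tilde O(\sqrt m)$ of its conditional mean, with overwhelming probability.

Call the third and fourth sums $S_1$ and $S_2$. Define the $\mathcal F$-measurable quantities
$$Z_0=m\,e^{\|Wq\|^2/2},\qquad w_0=\langle Wq,Mq\rangle=\tilde O(1).$$
The positions $y\pm1$ contribute $\tilde O(1)$ to each sum. Consequently,
$$\sum_{t\ne y}e^{z_t}=Z_0\big(1+\tilde O(m^{-1/2})\big),\qquad\bar w=w_0+\tilde O(m^{-1/2}),$$
$$\bar g=S_1/Z_0+\tilde O(1/m)=\tilde O(m^{-1/2}),\qquad\|\operatorname{Cov}_b(g,e)\|\lesssim\sqrt{d/m},$$
$$\operatorname{Cov}_b(g,w)=N+\tilde O(1/m),\quad\text{where }N=(S_2-w_0S_1)/Z_0 .$$
Here $\mathbb E[N\mid\mathcal F]=0$ and $N=\tilde O(m^{-1/2})$.

**The mean increment.** The second integrand in (5) equals
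$$\Big(\frac{Z_0}{Z_0+e^{z_y}}\Big)^2g_y\,N+\tilde O\Big(\frac{(1-\alpha)^2}m\Big).$$
The coefficient of $N$ is $\mathcal F$-measurable, so this integrand has expectation $\tilde O(f)$. We evaluate the first integrand using (1), (3) and $\mathbb Eg_y^2=\kappa^2$. By homogeneity, every fixed $M$ then satisfies
$$\mathbb E\langle\Delta,M\rangle=\eta f\Big[(\kappa^2+\tilde O(\theta))\operatorname{tr}(MC)+\tilde O(\|M\|_F)\Big].$$
Taking $M=C^\top$ proves the first claim, since $\kappa\ge1/L$ and $\|C\|_F\ge L^A$. Taking $M=W$ gives $|\mathbb E\langle\Delta,W\rangle|\lesssim\eta f\lesssim L^{-A}cf$.

**The second moment.** By (4),
$$\|\operatorname{Cov}_a(g,e)\|^2\lesssim(1-\alpha)^2(\alpha^2+1/m)\,d\lesssim fd .$$
Therefore
$$\mathbb E\|\Delta\|_F^2\lesssim\eta^2d^2f=cf\,\frac{\eta d}{\kappa^2\lambda}\lesssim L^{-A}cf .$$
The formulas for $\mathrm{IH}$ and $\mathcal E$ follow from (3) and $g_y-h_W=(1-a_y)(g_y-\bar g)$. $\square$

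### C.2 The trajectory

Let $\mu_i=\operatorname{tr}(W_iC)$ and $s_i=c\sum_{j<i}f(\mu_j)$. Let $\tau$ be the first step at which one of the following holds:
$$\|W_i\|_F>\theta,\qquad|\mu_i-s_i|>1/L,\qquad s_i>\tfrac52L,\qquad i>Tn_\star .$$
Lemma C.1 applies before $\tau$, and $s_\tau\le3L$.

Summing the expected increments of $\|W_i\|_F^2$ up to this bounded stopping time gives $\mathbb E\|W_\tau\|_F^2\lesssim L^{-A}$.

Each $\Delta$ has rank at most one, so $|\operatorname{tr}(\Delta C)|\le\|\Delta\|_F$. Hence $\mu_\tau-s_\tau$ is the sum of a term $\tilde O(\theta)$ and a stopped martingale with second moment $\tilde O(L^{-A})$.

By Markov's inequality, with probability $1-o(1)$ neither of the first two conditions holds at $\tau$. We work on this event.

We have $|(\log f)'|\le2$, and each increment of $s_i$ is at most $c=o(1)$. Thus, uniformly over $i<j\le\tau$,
$$(1+o(1))\,c(j-i)=\int_{s_i}^{s_j}\frac{ds}{f(s)}=\int_{\alpha(s_i)}^{\alpha(s_j)}\frac{du}{u^2(1-u)^3}. \tag{6}$$
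If $s_\tau>\frac52L$, the integral from $0$ to $s_\tau$ is $\Omega(T^3)$, whereas $c\tau\le T^2+1$. This is impossible, so $\tau>Tn_\star$. Claim (a) now follows from Lemma C.1.

Finally, $\alpha(0)=1/m$ and
$$\int_{1/m}^{\alpha}\frac{du}{u^2(1-u)^3}=m-\frac1\alpha+O\Big(L+\frac1{(1-\alpha)^2}\Big).$$
If $i\le(1-\varepsilon)n_\star$, then (6) forces $\alpha(s_i)\le1/2$, and hence $1/\alpha(s_i)=T(1-i/n_\star+o(1))$. This proves (b). If $i\ge(1+\varepsilon)n_\star$, it forces $1-\alpha(s_i)=O_\varepsilon(T^{-1/2})$, which proves (d). Claim (c) follows from (6), because the last integrand is bounded on compact subsets of $(0,1)$. $\square$

## D Proofs of Theorems 4.1 and 4.2

### D.1 The Gram matrices

We use the following published result [9, 15]. If $D/N^3\to\infty$, the Gram matrix of $N$ independent $\mathcal N(0,I_D)$ vectors is within $o(1)$ in total variation of a symmetric Gaussian matrix. That matrix has independent entries on and above the diagonal, with law $\mathcal N(D,2D)$ on the diagonal and $\mathcal N(0,D)$ off it.

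Take $k$ sequences with a common $C$ from a rotated prior. A prime denotes the last $d$ coordinates of a vector. Let $G$ and $H$ be the standardized Gram matrices of the tokens $e'_{i,t}$ and of the queries $q'_i$. Standardizing divides off-diagonal entries by $\sqrt d$ and maps a diagonal entry $z$ to $(z-d)/\sqrt{2d}$.

**Lemma D.1.** Suppose $\lambda d/(kT)^3\to\infty$. Given the matches, $(G,H)$ is within $o(1)$ in total variation of the following law.

- The entries $H_{ij}$, $i\le j$, are independent $\mathcal N(0,1)$.
- Given $H$, the entries of $G$ on and above the diagonal are independent.
- The entry indexed by $(i,y_i),(j,y_j)$ is $\mathcal N(\lambda H_{ij},1-\lambda^2)$, including when $i=j$. Every other entry is $\mathcal N(0,1)$.

*Proof.* The law of $(G,H)$ does not depend on $O_1,O_2$, so take $C$ diagonal. Its last $d$ coordinates split into one or two blocks on which it is constant, each of size at least $\lambda d$.

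In each block, form the Gram matrix of all tokens and all noise vectors $\xi_i$. These are independent Wishart matrices of order $k(T+1)$, and $(G,H)$ is an affine function of them. Replace them by their Gaussian approximations. Distinct Wishart entries are uncorrelated, so this preserves all means and covariances.

It remains to compute the covariances. Within $G$, and within $H$, distinct entries are uncorrelated with variance one. The only nonzero cross-covariances come from
$$\operatorname{Cov}\big(\langle e'_{i,y_i},e'_{j,y_j}\rangle,\langle q'_i,q'_j\rangle\big)=(1+\mathbf 1_{i=j})\|C\|_F^2 .$$
After standardizing, each equals $\lambda$. $\square$

### D.2 From an edge to a Gaussian

**Lemma D.2 (Rejection kernel).** Let $0<\beta\le1$, $0\le\rho\le\beta L^{-3}$ and $|z|\le L$. There is an efficient randomized map from bits to real numbers with two properties. It sends a fair bit to $\mathcal N(0,1)$. It sends a bit of mean $(1+\beta)/2$ to within $T^{-\omega(1)}$ of $\mathcal N(\rho z,1-\rho^2)$ in total variation.

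*Proof.* Let $\varphi$ and $\psi$ be the two Gaussian densities, and let $I=[-2L,2L]$. On $I$,
$$\log\frac{\psi(u)}{\varphi(u)}=-\frac12\log(1-\rho^2)+\frac{2\rho uz-\rho^2(u^2+z^2)}{2(1-\rho^2)}=O(\beta/L).$$
Let $\tilde\psi$ be the probability density that equals $\varphi$ outside $I$ and is proportional to $\psi$ on $I$. Then $|\tilde\psi/\varphi-1|\le\beta$, and $\tilde\psi$ is within $T^{-\omega(1)}$ of $\psi$.

On input $1$, sample from $\varphi+(\tilde\psi-\varphi)/\beta$. On input $0$, sample from $\varphi-(\tilde\psi-\varphi)/\beta$. Both are densities bounded by $2\varphi$, so rejection sampling is efficient. The two input laws give the mixtures $\varphi$ and $\tilde\psi$. $\square$

### D.3 From a graph to a training set

Let $B=2$ for the binary readout and $B=k^\kappa/\sqrt{1-\kappa^2}$ for the Gaussian readout. Put $s=\lfloor m/(8B)\rfloor$.

**Proposition D.3.** Suppose $k\to\infty$ and $s\ge L^2$. In each case below, a randomized polynomial-time map turns the input graph into $k$ sequences, placing the vertices of part $i$ at known positions of sequence $i$. The sequences and the planted positions are jointly within $o(1)$ in total variation of $k$ GMC sequences and their matches.

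(a) The input is $\mathcal G(k,s,\beta)$. The matrix $C$ follows a rotated prior with $\lambda\le\beta L^{-3}$ and $\lambda d/(kT)^3\to\infty$.

(b) The input is $\mathcal B(k,s,d,r)$. The matrix is $C=0\oplus L^{-3}\operatorname{diag}(\mathbf 1_S)$, where $S$ is the planted set on the right.

*Proof.* The map aborts if a step below is undefined. This has probability $o(1)$.

**Step 1: padding.** The target and the norm of the query each carry information about the match, which we must reproduce without knowing the match. Put $p=1/(2B)$. For each part:

1. Draw $m-1$ independent labels from $\operatorname{Bernoulli}(p)\otimes\operatorname{Bernoulli}(1/2)$, add one label $(1,1)$, and shuffle the labels over positions $1,\dots,m$.
2. Place the $s$ vertices of the part by a uniform injection into the positions labelled $(1,1)$. By a Chernoff bound, there are enough such positions with overwhelming probability.
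3. Fill all other positions, including position $T$, with dummy vertices whose edges are fair coins.

Let $y_i$ be the position of the planted vertex. Given the labels, it is uniform over the positions labelled $(1,1)$. The same is true of the position of the added label. So, up to negligible error, $y_i$ is uniform, its label is $(1,1)$, and the other labels are independent with the product law above. Given the planted vertices' positions, the edges are independent of the labels.

**Step 2: values and targets.** Let $\ell(\cdot,v)$ be the density of $x_{y+1}$ given $v$, relative to $\mathcal N(0,1)$. We claim that under the true joint law,
$$\mathbb P\big(\ell(x_{y+1},v)>B\big)=o(1/k). \tag{7}$$
For the binary readout, $\ell\le2$. For the Gaussian readout, diagonalizing the covariance of $(x_{y+1},v)$ gives
$$\log\ell=-\tfrac12\log(1-\kappa^2)+\tfrac\kappa2(Z_1^2-Z_2^2),$$
with $Z_1,Z_2$ independent standard normals. The probability in (7) is then at most $\mathbb P(Z_1^2>2\log k)=o(1/k)$.

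Let $\tilde\ell(\cdot,v)$ be $\ell\mathbf 1_{\ell\le B}$ plus the constant that restores total mass one. Then $\tilde\ell\le B+1\le1/p$.

For each sequence, draw $v$ from its marginal law. Draw $x_{t+1}$ with relative density $\tilde\ell$ if the first label bit at position $t$ is $1$, and with relative density $(1-p\tilde\ell)/(1-p)$ otherwise. Draw $x_1$ and the first coordinate of the query from $\mathcal N(0,1)$.

Averaging over the labels, the values $x_{t+1}$ with $t\ne y_i$ are independent standard normals, independent of $v$. The value $x_{y_i+1}$ has relative density $\tilde\ell$. By (7), the total error over all sequences is $o(1)$.

Given the matches, the last $d$ coordinates of true GMC data are independent of everything in this step. The same holds for our construction, because Step 3 does not use the first label bits.

**Step 3(a): tokens and queries from $\mathcal G$.** Draw $H$ as in Lemma D.1. Define the entry of $G$ at $(i,t),(j,t')$ by applying Lemma D.2, with $\rho=\lambda$ and $z=H_{ij}$, to the following bit:

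- the edge between the two vertices, if $i\ne j$;
- the second label bit, using the kernel with $\beta=1$, if $(i,t)=(j,t')$ and $t\le m$;
- a fresh fair bit otherwise.

Given the planted positions, $(G,H)$ is within $o(1)$ of the Gaussian law in Lemma D.1, and hence of the true law.

Undo the standardization to obtain $G_0$ and $H_0$. Output the rows of $G_0^{1/2}F$ as the $e'_{i,t}$ and the rows of $H_0^{1/2}F'$ as the $q'_i$. Here $F$ and $F'$ are independent uniformly random matrices with orthonormal rows and $d$ columns.

Under a rotated prior, the true data are invariant under separate orthogonal transformations of all tokens and of all queries. This last operation therefore samples their exact conditional law given the two Gram matrices. It cannot increase total variation.

**Step 3(b): tokens and queries from $\mathcal B$.** Draw independent queries $q'_i\sim\mathcal N(0,I_d)$. Define coordinate $j$ of $e'_{i,t}$ by applying Lemma D.2 to the edge between $(i,t)$ and $j$, with $\beta=1$, $\rho=L^{-3}$ and $z=q'_{ij}$.

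Given the queries and the planted vertices, these coordinates are independent. Up to negligible error, they are $\mathcal N(\rho q'_{ij},1-\rho^2)$ when $t=y_i$ and $j\in S$, and $\mathcal N(0,1)$ otherwise. This is the GMC law, since $e_y$ given $q$ is $\mathcal N(C^\top q,I-C^\top C)$. $\square$

### D.4 Proof of Theorem 4.1

We may assume $\varepsilon\le1/10$. Put $n=\lfloor T^{\nu-\varepsilon}\rfloor$ and $k=\lfloor T^{\nu-\varepsilon/2}\rfloor$. In both cases $k_0\le T^{1/3+o(1)}$, while $\nu\ge1/2$. Hence $k\ge n+k_0+\lceil L^2\rceil$.

The choice of $\nu$ gives $kB\lesssim T^{1-\varepsilon/2}$, so $k\le sT^{-\varepsilon/3}\le s^{1-\varepsilon/3}$. Thus $\mathcal G(k,s,1)$ and $\mathcal B(k,s,d,\lceil d^{1/3}\rceil)$ fall under Assumptions 4.3 and 4.4, and Proposition D.3 applies to them.

Suppose a learner leaves the plateau with probability at least a constant $p_0>0$ for infinitely many $T$. Given a graph, run the following test, rejecting if any step aborts or exceeds its polynomial time bound.

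1. Produce $k$ sequences by Proposition D.3.
2. Train the learner on the first $n$.
3. Apply the algorithm of Theorem 3.2 to its output and the next $k_0$ sequences, obtaining $W$.
4. In each of $\lceil L^2\rceil$ further sequences, select the position that maximizes $e_t^\top Wq$.
5. Accept if all selected positions hold vertices of the input graph, and these vertices form a clique in case (a), or have at least $L^2$ common neighbours in case (b).

On true GMC data, $W$ is retrieving with probability at least $p_0-o(1)$. By (1), it then selects all the true matches with overwhelming probability. Proposition D.3 shows that the test accepts a planted graph with probability at least $p_0-o(1)$.

In an unplanted graph, the expected number of cliques or bicliques of the required size is at most $T^{O(L^2)}2^{-\Omega(L^4)}=o(1)$. The test therefore accepts with probability $o(1)$. This contradicts the relevant assumption. $\square$

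### D.5 Proof of Theorem 4.2

(a) Apply Proposition D.3(a) with $B=2$ and $\beta=\lambda L^3$. Split the sequences into two halves, each containing at least $\lfloor k/4\rfloor+k_0$ of them. On true GMC data, the learner and Theorem 3.2 produce a retrieving matrix from each half, with probability $1-o(1)$. By (1), each matrix locates all matches in the other half. By the proposition, this procedure recovers all planted vertices with probability $1-o(1)$.

(b) Given $k$ sequences, join $(i,t)$ and $(j,t')$, for $i\ne j$ and $t,t'\le m$, when
$$\langle e'_{i,t},e'_{j,t'}\rangle\,\langle q'_i,q'_j\rangle>0 .$$
Under the Gaussian law of Lemma D.1, edges that do not join two matches are independent fair coins, even given $H$ and the remaining edges. Each edge between two matches depends on its own pair of standard normals with correlation $\lambda$. These edges are independent, with bias
$$\tfrac2\pi\arcsin\lambda\ge\lambda/2 .$$

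Replace each edge independently by a fair coin, with the probability that lowers this bias to exactly $\lambda/2$. The resulting graph and the matches are jointly within $o(1)$ of $\mathcal G(k,m,\lambda/2)$ and its planted vertices. The recovery algorithm thus returns all matches with probability $1-o(1)$. Lemma B.1, with $\hat y=y$, turns them into a head that solves GMC. $\square$
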